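# The Cost of Exact Doubly Robust Sampling for Structured Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust kernel tests rely on a pseudo-feature, which embeds a signed measure and so corresponds to no image, text or graph. We ask whether it can be replaced by an actual outcome whose law is exactly the interventional distribution when either the propensity model or the outcome model is correct. We construct such a sampler, and we determine how many observations any such sampler must read when both models are correct. With finitely many treatments, the optimal expected cost of one draw is, up to overlap constants, one plus the mass of the envelope of the negative parts of the signed measures. For a deterministic intervention this is comparable to the Shtarkov integral of the outcome model. It can be infinite even when trusting either model would cost at most two observations. For deterministic interventions we also determine the cost of $n$ draws within a factor $\log n$, and show that this factor cannot be removed. For continuous models on compact spaces with finite Shtarkov integral, the amortised cost has the order of ordinary rejection sampling. The sampler turns every two-sample test into a doubly robust test with finite-sample validity.

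## 1 Introduction

Many methods for structured outcomes take samples as input. A two-sample permutation test, for example, may train a deep kernel on the observations it tests and still control its level exactly. Observational data do not supply samples from an interventional distribution. Doubly robust methods work with a pseudo-feature instead, whose mean is the interventional embedding if either of two nuisance models is correct.

In their analysis of learned kernels, Leman et al. (2026, Appendix B) observe that the pseudo-feature of an observation $o$ embeds a signed measure $M_o$ that does not depend on the kernel. If $M_o$ were a probability measure, we could draw from it and hand the result to any two-sample method. It usually has a negative part. Can that part be removed by reading more observations, and how many are needed?

Either model alone makes sampling easy. A trusted outcome model needs one observed covariate per draw. A trusted propensity model needs $W$ observations on average, where $W$ is the largest importance weight. We study samplers that must be exact without knowing which model to trust.

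We make four contributions: (i) we give a nonnegative doubly robust representation of the interventional law and an algorithm that samples from it exactly; (ii) we prove a lower bound for every doubly robust sampler in terms of the negative parts of $M_o$; (iii) we match this bound up to constants for one draw and in the amortised limit, and up to an unavoidable logarithm in between, under the overlap conditions of Theorem 4.3; and (iv) we obtain finite-sample doubly robust tests in which kernel learning and testing share their data.

Section 3 constructs the sampler and the test. Section 4 determines the cost, Section 5 computes it in examples, and Section 6 discusses limitations. Proofs are collected in Appendix B.

## 2 Related Work

Doubly robust kernel tests are developed by Martinez-Taboada et al. (2023), Fawkes et al. (2024), Luedtke and Chung (2024) and Zenati et al. (2025). Leman et al. (2026) learn the kernel on a separate sample, following Liu et al. (2020), and ask whether observations can be reused. These works calibrate particular statistics asymptotically. Our reduction applies to an arbitrary statistic in finite samples.

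Two lines of work produce interventional samples and are the closest to ours. Thams et al. (2023) resample the data and apply an existing test. Their finite-sample guarantees use known weights, and their extension to estimated weights requires those weights to be accurate. Luedtke and Fukumizu (2025) train generative models with a doubly robust loss; see also Kennedy et al. (2023) for densities. Their samples are approximate even with correct nuisances, and the error depends on the complexity of the model class. We are not aware of an earlier sampler that is both exact and doubly robust, or of a lower bound for this task.

Our construction uses Bernoulli factories (Keane and O'Brien, 1994), specifically the doubling algorithm of Nacu and Peres (2005). Its input bits come from the two-coin device of Gonçalves et al. (2017), which is closely related to the Bernoulli race of Dughmi et al. (2017). Differentiating the output law to bound the running time goes back at least to Nacu and Peres (2005, Proposition 23).

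The Shtarkov integral arises in universal coding (Shtarkov, 1987), and its logarithm is the maximal leakage (Issa et al., 2020). It also governs rejection sampling from a known channel (Flamich et al., 2026, Proposition 12; see also Goc and Flamich, 2024). In that problem the output must be one of the shared proposals. Our lower bound places no restriction on the algorithm, which may simulate from the outcome model for free.

## 3 Doubly Robust Sampler

**Problem Setting.** Observations $O_i=(Z_i,Y_i)$, with $Z_i=(A_i,X_i)$, are i.i.d. from a law $\mathbb P$ on standard Borel spaces. This law has covariate marginal $\mathbb P_X$, logging density $\pi_0(a\mid x)$ relative to a $\sigma$-finite measure $\rho$, and outcome kernel $Q(\cdot\mid z)$. For an intervention $\pi$, the target is the g-formula
$$P:=P_Y^\pi=\iint Q(\cdot\mid a,x)\,\pi(a\mid x)\,\rho(\mathrm da)\,\mathbb P_X(\mathrm dx).$$
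We are given a candidate logging density $e$ and a candidate outcome kernel $\hat Q$, possibly fitted on independent data. Fix $\Gamma>1$ and a $\sigma$-finite measure $\rho_X$ on $\mathcal X$. Every supremum over $z$ is an essential supremum with respect to $\rho\otimes\rho_X$. The following assumption is in force throughout.

**Assumption 3.1** (Candidates and overlap).

1. We have $e>0$, and $w:=\pi/e$ satisfies $W:=\sup_z w(z)<\infty$.
2. The kernel $\hat Q$ has a jointly measurable density $\hat q(y\mid z)$ relative to a $\sigma$-finite measure $\rho_Y$.
3. The law $\mathbb P$ lies in the class $\mathcal M$ of laws for which $\mathbb P_X$ is equivalent to $\rho_X$ and $\Gamma^{-1}\le\pi_0/e\le\Gamma$. The kernel $Q$ is unrestricted.

Let $\mathcal M_\cup\subset\mathcal M$ contain the laws with $\pi_0=e$ or $Q=\hat Q$. Let $\mathcal M_\cap$ contain those with both.

**Definition 3.2** (Doubly robust sampler). A sampler reads $O_1,O_2,\ldots$ and an independent random seed, halts at a stopping time $\tau$, and returns $\mathbf Y^*\in\mathcal Y^n$. It is *doubly robust* if $\tau<\infty$ almost surely and $\mathbf Y^*\sim P^{\otimes n}$ under every $\mathbb P\in\mathcal M_\cup$.

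**Signed Representation.** For $z=(a,x)$, define
$$u_0(z,y):=w(z)\hat q(y\mid z),\qquad u_1(z,y):=\int u_0((a',x),y)\,e(a'\mid x)\,\rho(\mathrm da').$$
The signed measure behind the pseudo-feature for the intervention $\pi$ is
$$M_{(z,y)}=w(z)\,\delta_y-\{u_0(z,\cdot)-u_1(z,\cdot)\}\,\rho_Y. \tag{1}$$
Its mean is $P$ on $\mathcal M_\cup$.

On the set $\mathcal Y_0$ where $\sup_z w(z)\hat q(y\mid z)=0$, we reset $u_0=u_1=1$. This set is $P$-null when $Q=\hat Q$. Write $m_j(y):=\mathbb E\,u_j(Z,y)$, which is now positive for every $y$. The sampler requires the envelope condition
$$\sup_z u_0(z,y)<\infty\quad\text{for every }y, \tag{2}$$
which we assume for the rest of this section.

**Positive Representation.** We replace the additive correction in (1) by a multiplicative one, in the manner of the ratio estimator of survey sampling (Cochran, 1977). Define
$$R(y):=\frac{m_1(y)}{m_0(y)}\in[\Gamma^{-1},\Gamma],\qquad \widetilde P(B):=\mathbb E\big[w(Z)R(Y)\mathbf 1\{Y\in B\}\big].$$
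Let $\Pi_y$ be the conditional law of $Z$ given $Y=y$ under the intervention. Its modelled counterpart is
$$\hat\Pi_y(\mathrm dz):=u_0(z,y)\,e(a\mid x)\,\rho(\mathrm da)\,\mathbb P_X(\mathrm dx)/m_1(y).$$
Define the remainder
$$\mathcal R_\pi^2:=\int\Big\{\int\Big(\frac{\pi_0}{e}-1\Big)\,\mathrm d(\Pi_y-\hat\Pi_y)\Big\}^2P(\mathrm dy).$$

**Proposition 3.3** (Positive double robustness). *For every $\mathbb P\in\mathcal M$, $\|\mathrm d\widetilde P/\mathrm dP-1\|_{L^2(P)}\le\Gamma\mathcal R_\pi$. On $\mathcal M_\cup$, $\mathcal R_\pi=0$ and $\widetilde P=P$.*

Appendix B.1 contains the proof. The remainder is at most the product of $\|\pi_0/e-1\|_\infty$ and the root-mean-square total variation norm of $\Pi_Y-\hat\Pi_Y$. The outcome model matters only through its likelihood ratios across $z$, so it need not describe the marginal law of the images or texts.

**Sampling Procedure.** To sample from $\widetilde P$, we thin the observations by $w$ and accept a retained outcome $y$ with probability $cR(y)$, where $c:=1/(2\Gamma)$. The ratio $R(y)$ is unknown, but further observations yield bits whose odds equal $cR(y)$. An *odds factory* (Lemma B.1) reads such bits and accepts with exactly this probability.

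Any one observation is informative about few proposals, so Algorithm 1 serves $n$ proposals at once. Each observation gives a bit to at most one proposal, which keeps the decisions independent. A pilot balances the rates at which proposals receive bits; it affects only the cost. Put $u:=u_0+cu_1$ and $\bar u(y):=\sup_z u(z,y)$.

> **Algorithm 1.** Repeat the following batch on fresh observations until at least $n$ outcomes are listed. Return the first $n$.
>
> 1. *Propose.* Keep each observed outcome with probability $w(Z)/W$ until $n$ outcomes $V_1,\ldots,V_n$ are kept.
> 2. *Pilot.* Read observations until the first time $T\ge1$ at which $\sum_k\exp\{-\sum_{j\le T}u(Z_j,V_k)/\bar u(V_k)\}\le1$. Read $32T$ further observations $Z'_j$, and set $g_k:=\max\{\bar u(V_k),\sum_j u(Z'_j,V_k)\}/(32T)$.
> 3. *Decide.* Start one odds factory for each $k$. Let $I$ index those still running, and let $s(I):=\sup_z\sum_{k\in I}u(z,V_k)/g_k$. While $I\ne\varnothing$, read an observation and send at most one bit. Factory $k\in I$ receives $0$ with probability $u_0(Z,V_k)/\{g_ks(I)\}$ and receives $1$ with probability $cu_1(Z,V_k)/\{g_ks(I)\}$.
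> 4. *List* the accepted $V_k$ in increasing order of $k$.

**Theorem 3.4** (Exact sampling). *For every $\mathbb P\in\mathcal M$, Algorithm 1 halts almost surely and returns i.i.d. draws from $\widetilde P/\widetilde P(\mathcal Y)$. Their joint law is within total variation distance $2\Gamma\sqrt n\,\mathcal R_\pi$ of $P^{\otimes n}$. In particular, the algorithm is a doubly robust sampler.*

**Testing.** Let $\pi'$ be a second intervention satisfying the same assumptions, and let $\phi$ be any test based on two samples of size $n$. Given $N$ observations, run Algorithm 1 for $\pi$, continue with Algorithm 1 for $\pi'$, and apply $\phi$. If the data run out, do not reject.

**Corollary 3.5** (Finite-sample validity). *Let $\beta_\phi$ be the rejection probability of $\phi$ on independent i.i.d. samples from $P_Y^\pi$ and $P_Y^{\pi'}$. Let $\tau,\tau'$ be the two sampling costs and $\varepsilon:=2\Gamma\sqrt n(\mathcal R_\pi+\mathcal R_{\pi'})$. Then*
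$$\beta_\phi-\varepsilon-\mathbb E[\tau+\tau']/N\le\Pr(\text{reject})\le\beta_\phi+\varepsilon.$$
*If $\phi$ has level $\alpha$ and either nuisance is correct, the test of $P_Y^\pi=P_Y^{\pi'}$ has level $\alpha$ for every $N$.*

Both results are proved in Appendix B.2. We may take $\phi$ to be a permutation test that retrains a deep kernel on each permuted sample. No condition on the kernel class, the optimiser or the null variance is needed.

## 4 Optimal Sampling Cost

**Cost Functionals.** Let $\mathcal N_n$ be the infimum of $\mathbb E_{\mathbb P}\tau$ over all doubly robust samplers of $n$ draws. The infimum includes samplers tuned to $\mathbb P$. For $Y_1,\ldots,Y_n$ i.i.d. from $P$, define
$$\mathcal S_n:=\mathbb E\sup_z\sum_{k=1}^n\frac{u_0(z,Y_k)}{m_1(Y_k)},\qquad \mathcal C_n:=n+\mathbb E\sup_z\sum_{k=1}^n\frac{(u_0-u_1)(z,Y_k)}{m_1(Y_k)}.$$
When $Q=\hat Q$,
$$\mathcal S_1=\int\sup_z\{w(z)\hat q(y\mid z)\}\,\rho_Y(\mathrm dy),\qquad \mathcal C_1=1+\int\sup_z(u_0-u_1)(z,y)\,\rho_Y(\mathrm dy).$$
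Thus $\mathcal S_1$ is a weighted Shtarkov integral. By (1), $\mathcal C_1-1$ is the mass of the envelope of the negative parts of the measures $M_o$.

**Lower Bound.** A small contamination of the data can lower the probability of an output only if the sampler reads a contaminated observation. Double robustness forces the output law to move in the direction $M_o-P$. The sampler must therefore read enough observations to realise every negative part.

**Theorem 4.1** (Lower bound). *If $\mathbb P\in\mathcal M_\cap$ and $\mathcal Y$ has more than $n$ points, then $\mathcal N_n\ge\mathcal C_n$.*

The proof, in Appendix B.3, does not use (2).

**Upper Bound.** Algorithm 1 uses no knowledge of $\mathbb P$ beyond Assumption 3.1. From now on, $C$ denotes a universal constant.

**Theorem 4.2** (Cost of Algorithm 1). *Suppose (2) holds. For every $\mathbb P\in\mathcal M$,*
$$\mathbb E\tau\le C\Gamma^5\Big(nW+\sum_{r=1}^n\frac{\mathcal S_r}{r}\Big).$$
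*For $\mathbb P\in\mathcal M_\cap$, $\mathbb E\tau\le C\Gamma\sum_{r=1}^n\mathcal S_r/r$.*

Appendix B.4 contains the proof. Since $\mathcal S_r\le r\mathcal S_1$, any power guarantee for $\phi$ transfers through Corollary 3.5 with $N=O(n)$ whenever $\mathcal S_1<\infty$ for both interventions and either nuisance is correct.

**Matching the Bounds.** The next theorem is our main result.

**Theorem 4.3** (Optimal cost). *Let $\mathbb P\in\mathcal M_\cap$, let $\mathcal Y$ be infinite, and let $\eta>0$.*

*(i) If $\mathcal A$ is finite with counting measure $\rho$ and $e\ge\eta$, then for every intervention $\pi$,*
$$\mathcal C_1\le\mathcal N_1\le C\Gamma\eta^{-1}\,\mathcal C_1.$$

*(ii) If each $e(\cdot\mid x)$ gives mass at least $\eta$ to $\{a:\pi(a\mid x)=0\}$, then for every $n$,*
$$n+\eta\,\mathcal S_n\le\mathcal N_n\le C\Gamma\sum_{r=1}^n\frac{\mathcal S_r}{r}\le C\Gamma(1+\log n)\,\mathcal S_n.$$
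*In particular, $\lim_n\mathcal N_n/n$ lies between $\eta$ and $C\Gamma$ times $\lim_n\mathcal S_n/n$.*

*(iii) If $\mathcal A\times\mathcal X$ is a compact metric space, each $u_0(\cdot,y)$ is continuous and $\mathcal S_1<\infty$, then*
$$W\le\lim_n\mathcal N_n/n\le C\Gamma W.$$

We prove it in Appendix B.5. Part (ii) covers every deterministic intervention on a binary treatment with overlap. For these interventions, a doubly robust sampler of finite expected cost exists if and only if the Shtarkov integral is finite. The logarithm in part (ii) is sometimes needed.

**Proposition 4.4** (Necessity of the logarithm). *Let $\Gamma=2$, $\mathcal A=\{0,1\}$, $\pi(1\mid x)=1$ and $\pi_0=e=1/2$. Let $X$ be uniform on $\{1,\ldots,K\}$, and let $Q(\cdot\mid a,x)=\hat Q(\cdot\mid a,x)=\delta_x$ on $\mathcal Y=\{0,1,2,\ldots\}$. For $n=\lfloor K^{3/4}\rfloor$ and large $K$, we have $\mathcal S_n\le10K$ and $\mathcal N_n\ge C^{-1}K\log K$.*

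The proof is in Appendix B.6.

## 5 Examples

**Uninformative Outcomes.** Suppose $\hat Q(\cdot\mid z)$ does not depend on $z$. Then thinning by $w/W$ is already doubly robust, and $\mathcal N_n=\mathcal C_n=\mathcal S_n=nW$.

**Outcomes That Reveal the Covariate.** Take a binary treatment, $\pi(1\mid x)=1$ and finite $\mathcal X$. Suppose the laws $\hat Q(\cdot\mid1,x)$ are mutually singular. Read one observation, and return its outcome if it is treated. Otherwise wait for a treated observation with the same covariate. This sampler is exact under every law, and its expected cost equals $\mathcal C_1$. Exact matching is therefore optimal:
$$\mathcal N_1=1+\sum_x\frac{1-e(1\mid x)}{e(1\mid x)}.$$
If the outcome instead reveals a continuous covariate, no doubly robust sampler has finite expected cost (Remark B.3).

**Gaussian Image Models.** Keep the same intervention, and let $e=1/2$ and $\mathcal X=[0,1]^{d_X}$ with Lebesgue measure. Let $\hat Q(\cdot\mid1,x)=\mathcal N(\Lambda x,\sigma^2I_{d_Y})$, where $\Lambda$ has orthogonal columns of lengths $\ell_j$. Integrating one coordinate at a time gives
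$$\mathcal S_1=2\prod_{j=1}^{d_X}\Big(1+\frac{\ell_j}{\sqrt{2\pi}\,\sigma}\Big).$$
The cost of the first draw does not depend on the number of pixels $d_Y$. It is exponential in the number of covariates visible in the image. By Theorem 4.3(iii), the amortised cost is at most $C\Gamma$, whatever the dimensions.

## 6 Discussion

An exact doubly robust outcome can replace the pseudo-feature, and its cost is set by how much the modelled outcome reveals about the covariates. The sampler permits finite-sample tests that learn and evaluate a kernel on the same draws.

Our results are theoretical. The constants are large, and we do not claim greater power than held-out tests at practical sample sizes. We count observations rather than computation. Evaluating $s(I)$ may be difficult, although any finite upper bound on it preserves exactness. The lower bounds concern the expected cost of exact samplers. The cost of approximate samplers, and the sharp amortised constant in Theorem 4.3(iii), remain open.

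# Appendix

## A Notation

The proofs use the following quantities, defined for the proposals $V_1,\ldots,V_n$ of one batch.

- $m(y):=m_0(y)+cm_1(y)=\mathbb E\,u(Z,y)$.
- $L_k(z):=u(z,V_k)/m(V_k)$ and $\bar L_k:=\sup_zL_k(z)\in[1,\infty)$.
- $S(I):=\sup_z\sum_{k\in I}L_k(z)$ and $\beta_k:=m(V_k)/g_k$.
- $\nu(B):=\mathbb E[w(Z)\mathbf 1\{Y\in B\}]/\mathbb E\,w(Z)$ is the law of a proposal. Overlap gives $\mathbb E\,w(Z)\ge\Gamma^{-1}$ and $\nu\le\Gamma^2P$.

## B Theoretical Results and Proofs

### B.1 Positive Double Robustness

*Proof of Proposition 3.3.* Write $v=\pi_0/e$. Since $w\pi_0=v\pi$, conditioning on the outcome under the intervention gives
$$\mathbb E[w(Z)\mathbf 1\{Y\in B\}]=\int_B\Pi_y(v)\,P(\mathrm dy).$$
Also $\hat\Pi_y(v)=m_0(y)/m_1(y)=1/R(y)$. Hence
$$\frac{\mathrm d\widetilde P}{\mathrm dP}(y)-1=R(y)\{\Pi_y(v)-\hat\Pi_y(v)\}=R(y)\int(v-1)\,\mathrm d(\Pi_y-\hat\Pi_y),$$
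and $R\le\Gamma$ gives the bound. If $\pi_0=e$, then $v=1$. If $Q=\hat Q$, Bayes' formula gives $\Pi_y=\hat\Pi_y$ for $P$-almost every $y$. ∎

### B.2 Exactness of the Sampler

**Lemma B.1** (Odds factory). *There are a universal $\gamma\in(0,1)$ and an algorithm that reads i.i.d. Bernoulli$(b)$ bits, with $b\le1/3$ unknown, and accepts with probability $b/(1-b)$. If the bits arrive at the times of a unit-rate Poisson process, its halting time $D$ satisfies $\Pr(D>t)\le2\exp(-\gamma t)$. It reads $\mathbb ED\le2/\gamma$ bits on average.*

*Proof.* We use Theorem 1 of Nacu and Peres (2005), as restated in their Section 3, with their $\varepsilon=1/24$. It gives an algorithm that simulates a Bernoulli$(2b)$ bit for $b\le1/3$. The number $G_0$ of bits it reads has an exponential tail, uniformly in $b\le1/3$.

Draw $J$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$. Run this algorithm $J$ times, and accept if every output is one. The acceptance probability is $\sum_{j\ge1}b^j=b/(1-b)$.

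Choose $\gamma$ so small that $\mathbb E(1-\gamma)^{-G_0}\le4/3$ for all $b\le1/3$. If $G$ is the total number of bits read, then
$$\mathbb E\exp(\gamma D)=\mathbb E(1-\gamma)^{-G}\le\sum_{j\ge1}(2/3)^j=2.$$
Markov's inequality completes the proof. ∎

**Lemma B.2** (Independent decisions). *Condition on the proposals and the pilot. In Step 3, the proposals are accepted independently, with probabilities $cR(V_k)$. The expected number of observations read is*
$$\mathbb E\int_0^\infty s(\{k:D_k>\beta_kt\})\,\mathrm dt, \tag{3}$$
*where the $D_k$ are independent halting times as in Lemma B.1.*

*Proof.* Average over the next observation. A running factory $k$ receives a bit with probability $\beta_k/s(I)$. Given that it does, the bit is one with probability
$$b_k=\frac{cR(V_k)}{1+cR(V_k)}\le\frac13,$$
whatever the past.

Now give factory $k$ its own Poisson clock of rate $\beta_k$ and its own i.i.d. Bernoulli$(b_k)$ bits, independently across $k$. While the running set is $I$, add an idle clock of rate $s(I)-\sum_{k\in I}\beta_k$. This rate is nonnegative because a mean is at most a supremum. The successive rings of the running and idle clocks have the same transition probabilities as Step 3.

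In this representation the factories evolve independently. Factory $k$ halts at time $D_k/\beta_k$ and accepts with probability $b_k/(1-b_k)=cR(V_k)$. Rings occur at total rate $s(I)$, which gives (3). ∎

*Proof of Theorem 3.4.* Steps 1 and 2 halt almost surely because $\mathbb E\,w(Z)>0$ and $m(V_k)>0$. Step 3 halts by Lemma B.2. By the same lemma, the pairs consisting of a proposal and its decision are i.i.d., within and across batches. Each proposal has law $\nu$ and is accepted with probability $cR\ge1/(2\Gamma^2)$. The first $n$ accepted proposals are therefore i.i.d., with law proportional to $R\,\nu$ and hence to $\widetilde P$.

Let $f=\mathrm d\widetilde P/\mathrm dP$ and $\delta=\Gamma\mathcal R_\pi$. The total variation bound is trivial if $\delta>1/2$. Otherwise, the $\chi^2$-divergence of one output from $P$ is $\operatorname{Var}_P(f)/(\mathbb E_Pf)^2\le4\delta^2$. This also bounds the Kullback–Leibler divergence. Additivity and Pinsker's inequality give total variation distance at most $\sqrt{2n}\,\delta$. ∎

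*Proof of Corollary 3.5.* Extend the data to an infinite sequence. The two runs are independent by the strong Markov property. By Theorem 3.4, the untruncated test rejects with probability within $\varepsilon$ of $\beta_\phi$. Truncation can only remove rejections, and it does so with probability at most $\Pr(\tau+\tau'>N)\le\mathbb E[\tau+\tau']/N$. ∎

### B.3 Lower Bound

*Proof of Theorem 4.1.* Fix a doubly robust sampler with $\mathbb E\tau<\infty$ under $\mathbb P$.

**A derivative inequality.** Consider laws $\mathbb P_t\in\mathcal M_\cup$, for small $t>0$, with targets $P+t\dot P$. Suppose $\mathbb P_t\ge(1+th)\mathbb P$ as measures, where $|h|\le1$. Summing over the values of $\tau$ gives, for measurable $B\subseteq\mathcal Y^n$,
$$(P+t\dot P)^{\otimes n}(B)\ge\mathbb E\Big[\mathbf 1_B(\mathbf Y^*)\prod_{i\le\tau}\{1+th(O_i)\}\Big],$$
with equality at $t=0$. The product is at least $(1-t)^\tau\ge1-t\tau$. Its difference quotients are thus bounded below by the integrable variable $-\tau$, and Fatou's lemma yields
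$$\sum_{k=1}^n\big(P^{\otimes(k-1)}\otimes\dot P\otimes P^{\otimes(n-k)}\big)(B)\ge\mathbb E\Big[\mathbf 1_B(\mathbf Y^*)\sum_{i\le\tau}h(O_i)\Big]. \tag{4}$$

**Three perturbations.** Fix $y_0\in\mathcal Y$ and a measurable $F\subseteq\mathcal A\times\mathcal X$. Write $\hat Q^\pi_x=\int\hat Q(\cdot\mid a,x)\pi(a\mid x)\rho(\mathrm da)$. Each perturbation below leaves at least one nuisance correct, and stays in $\mathcal M$ for small $t$.

1. Take $\mathbb P_t=(1+th)\mathbb P$ with $h=\mathbb P(F\mid X)-\mathbb P(F)$. Only $\mathbb P_X$ changes, and $\dot P=\mathbb E[\mathbf 1_F(\hat Q_X^\pi-P)]$.
2. Take $\mathbb P_t=(1+th)\mathbb P$ with $h=\mathbf 1_F-\mathbb P(F\mid X)$. Only $\pi_0$ changes, and $\dot P=0$.
3. For $z\in F$, replace $Q(\cdot\mid z)$ by $(1-t)\hat Q(\cdot\mid z)+t\delta_{y_0}$. We may take $h=-\mathbf 1_F$, and $\dot P=\mathbb E[\mathbf 1_Fw(Z)\{\delta_{y_0}-\hat Q(\cdot\mid Z)\}]$.

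The three functions $h$ sum to the constant $-\mathbb P(F)$. The three measures $\dot P$ sum to $\mathbb E[\mathbf 1_F(M_{(Z,y_0)}-P)]$. Adding the three instances of (4) gives
$$\mathbb P(F)\,\mathbb E[(\tau-n)\mathbf 1_B(\mathbf Y^*)]\ge-\sum_{k=1}^n\big(P^{\otimes(k-1)}\otimes\mathbb E[\mathbf 1_FM_{(Z,y_0)}]\otimes P^{\otimes(n-k)}\big)(B). \tag{5}$$

**Passing to densities.** Restrict to $B\subseteq(\mathcal Y\setminus\{y_0\})^n$, so that the point mass in (1) does not contribute. Both sides of (5) are then finite signed measures evaluated on $F\times B$. An inequality that holds on all rectangles extends to all measurable sets by the monotone class theorem. Comparing densities with respect to $\mathbb P_Z\otimes P^{\otimes n}$ gives
$$\mathbb E[\tau\mid\mathbf Y^*=\mathbf y]-n\ge\sum_{k=1}^n\frac{(u_0-u_1)(z,y_k)}{m_1(y_k)}$$
for almost every $(z,\mathbf y)$ with $y_0\notin\{y_1,\ldots,y_n\}$. Using $n+1$ distinct values of $y_0$ removes this restriction. Since $\mathbb P_Z$ is equivalent to $\rho\otimes\rho_X$, we may take the supremum over $z$. Integrating over $\mathbf y$ gives $\mathbb E\tau\ge\mathcal C_n$. ∎

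**Remark B.3.** Inequality (5) does not require $\hat Q$ to have a density. Take $n=1$, a binary treatment and $\pi(1\mid x)=1$. If $\mathbb E\tau<\infty$, then (5) shows that on $\{a=1\}$ the measure $\{w(z)-1\}\hat Q(\mathrm dy\mid z)\mathbb P_Z(\mathrm dz)$ is absolutely continuous with respect to $\mathbb P_Z\otimes P$. This fails when $\mathbb P_X$ has no atoms and $X$ is a function of the treated outcome, because the graph of that function is null for the product measure.

### B.4 Upper Bound

*Proof of Theorem 4.2.* We first condition on the proposals of one batch. Let $E_1,\ldots,E_n$ be independent standard exponential variables, and define
$$\Sigma:=\mathbb E\int_0^\infty S(\{k:E_k>t\})\,\mathrm dt=\sum_{r=1}^n\frac1r\operatorname*{avg}_{|I|=r}S(I).$$
The equality holds because the set $\{k:E_k>t\}$ has size $r$ for mean time $1/r$, and is then a uniform subset independent of that time. Averaging over subsets inside the supremum gives
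$$S(\{1,\ldots,n\})\le\frac nr\operatorname*{avg}_{|I|=r}S(I). \tag{6}$$
The integral defining $\Sigma$ is also at least $\bar L_kE_k$ for each $k$. Therefore
$$1\le\max_k\bar L_k\le S(\{1,\ldots,n\})\le\Sigma,\qquad \mathbb E\max_k\bar L_kE_k\le\Sigma. \tag{7}$$

**Length of the pilot.** Let $H_k(t)=\sum_{j\le t}u(Z_j,V_k)/\bar u(V_k)$. Its summands are i.i.d. in $[0,1]$ with mean $1/\bar L_k$, so for all real $\theta$,
$$\mathbb E\exp\{\theta H_k(t)\}\le\exp\{(\exp\theta-1)t/\bar L_k\}. \tag{8}$$
For integers $t\ge1$, Markov's inequality and (8) with $\theta=-1$ give
$$\Pr(T>t)\le\min\Big\{1,\sum_k\exp\Big(-\frac t{2\bar L_k}\Big)\Big\}\le2\Pr\big(2\max_k\bar L_kE_k>t\big).$$
The last step uses $1-\prod_k(1-p_k)\ge\frac12\min\{1,\sum_kp_k\}$. By (7), $\mathbb ET\le5\Sigma$. Step 2 thus reads at most $165\Sigma$ observations on average.

**Accuracy of the pilot.** Let $\psi(t)=\sum_k\exp(-4t/\bar L_k)$ and $p_k=\exp(-4t/\bar L_k)/\psi(t)$. Jensen's inequality for $x\mapsto x^{-2}$ gives
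$$\Big[\sum_k\exp\{-H_k(t)\}\Big]^{-2}\le\psi(t)^{-2}\sum_kp_k\exp\{2H_k(t)-8t/\bar L_k\}.$$
The left side is at least one on $\{T\le t\}$. By (8) with $\theta=2$, $\Pr(T\le t)\le\psi(t)^{-2}$. Since $\psi$ decreases to zero, $\Pr\{\psi(T)\ge x\}\le x^{-2}$ for $x>0$. Hence $\mathbb E\psi(T)\le2$.

Call $k$ *bad* if $\beta_k\notin[1/2,2]$. Let $H_k'$ be the analogue of $H_k$ for the $32T$ further observations. Given $T$, it has mean $\mu_k=32T/\bar L_k$, and $1/\beta_k=\max\{1,H_k'\}/\mu_k$. If $\mu_k\ge1$, then $k$ can be bad only when $H'_k\notin[\mu_k/2,2\mu_k]$. The multiplicative Chernoff bounds give
$$\Pr(k\text{ is bad}\mid T)\le2\exp(-\mu_k/8),$$
and this is trivially true if $\mu_k<1$. The expected number of bad indices is therefore at most $2\mathbb E\psi(T)\le4$.

**Length of Step 3.** Since $u(z,V_k)/g_k=\beta_kL_k(z)$, the integrand of (3) is at most
$$2S(\{k:D_k>t/2\})+\sum_{k\text{ bad}}\beta_k\bar L_k\mathbf 1\{D_k>\beta_kt\}.$$
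Its integral is at most
$$4\int_0^\infty S(\{k:D_k>t\})\,\mathrm dt+\sum_{k\text{ bad}}\bar L_kD_k.$$
Given the pilot, the $D_k$ are independent and stochastically dominated by $(\log2+E_k)/\gamma$. By monotonicity of $S$ and (7), the first term has mean at most $4(\log2+1)\Sigma/\gamma$. The second has mean at most $8\Sigma/\gamma$. Steps 2 and 3 together therefore cost at most $C\Sigma$.

**Averaging over proposals.** Let $\mathcal S_r^\nu$ be defined as $\mathcal S_r$, with outcomes drawn from $\nu$. The function $u_1$ is an average of $u_0$, and $m\ge m_1/\Gamma$. Hence $\mathbb ES(\{1,\ldots,r\})\le2\Gamma\mathcal S_r^\nu$.

Since $P\ge\Gamma^{-2}\nu$, a sample of size $r$ from $P$ can be generated so that it contains a sample from $\nu$ of size Binomial$(r,\Gamma^{-2})$. As in (6), $\mathcal S_j^\nu\ge(j/r)\mathcal S_r^\nu$ for $j\le r$. Thus $\mathcal S_r\ge\Gamma^{-2}\mathcal S_r^\nu$, and
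$$\mathbb E\Sigma\le2\Gamma^3\sum_{r=1}^n\mathcal S_r/r.$$
Step 1 costs at most $\Gamma nW$ on average. Each proposal is accepted with probability at least $1/(2\Gamma^2)$, so the expected number of batches is at most $2\Gamma^2+1$. Wald's identity gives the first bound.

On $\mathcal M_\cap$ we have $\nu=P$, $m=(1+c)m_1$ and $R=1$. Then $\mathbb E\Sigma\le\sum_r\mathcal S_r/r$, Step 1 costs $nW$, and the expected number of batches is at most $2\Gamma+1$. For almost every $z$, the functions $u_0(z,\cdot)/m_1$ and $u_1(z,\cdot)/m_1$ have $P$-means $w(z)$ and $1$. Consequently
$$\mathcal S_r\ge rW\quad\text{and}\quad\mathcal C_r\ge rW. \tag{9}$$
This absorbs the term $nW$ and proves the second bound. ∎

### B.5 Optimal Cost

*Proof of Theorem 4.3.* If $\mathcal S_1<\infty$, then (2) holds after setting $\hat q=0$ on a $\rho_Y$-null set. The sequences $\mathcal N_n$ and $\mathcal S_n$ are nondecreasing and subadditive, so the stated limits exist in $[0,\infty]$.

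**Part (i).** Theorem 4.1 gives the lower bound. For the upper bound, assume $\mathcal C_1<\infty$. We correct only the part of $u_0$ that varies with the treatment. Define
$$\underline u(x,y):=\min_au_0((a,x),y),\qquad u_j':=u_j-\underline u,\qquad\omega(y):=\sup_zu_0'(z,y).$$
Since $e\ge\eta$, we have $\max_au_0-u_1\ge\eta(\max_au_0-\underline u)$ at each $(x,y)$. Hence $\eta\int\omega\,\mathrm d\rho_Y\le\mathcal C_1-1$. After changing $\hat q$ on a null set, $\omega$ is finite everywhere.

The function $u_1'$ is the $e$-average of $u_0'\ge0$. Where $\omega>0$, the means $m_j'(y)=\mathbb E\,u_j'(Z,y)$ are therefore positive, and $R':=m_1'/m_0'\in[\Gamma^{-1},\Gamma]$.

Draw a proposal $(Z,Y)$ by thinning, and let $\chi:=\mathbf 1\{\omega(Y)>0\}\,u_0'(Z,Y)/u_0(Z,Y)$, with $0/0=0$. With probability $1-\chi$, accept it with probability $c$. Otherwise run Step 3 on this one proposal, with $u_j'$ in place of $u_j$ and $g_1=1$. This accepts it with probability $cR'(Y)$. Repeat until a proposal is accepted.

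The output law is proportional to
$$B\mapsto\mathbb E[w(Z)\{1-\chi+\chi R'(Y)\}\mathbf 1\{Y\in B\}].$$
If $\pi_0=e$, then $R'=1$ and this measure is $P$. If $Q=\hat Q$, it gives no mass to $\mathcal Y_0$. Off $\mathcal Y_0$, its density is $\mathbb E\,\underline u(X,\cdot)+R'm_0'=m_1$ where $\omega>0$, and $m_0=m_1$ where $\omega=0$. It is again $P$, so the sampler is doubly robust.

On $\mathcal M_\cap$, the proposals sent to Step 3 have sub-probability density $m_0'$. Such a proposal $y$ costs at most $(2/\gamma)\,\omega(y)/m_0'(y)$ observations on average. The expected number of proposals is $2\Gamma$. Wald's identity and (9) give
$$\mathbb E\tau\le2\Gamma\Big(W+\frac2\gamma\int\omega\,\mathrm d\rho_Y\Big)\le C\Gamma\eta^{-1}\mathcal C_1.$$

**Part (ii).** Let $\Phi(a,x)=\sum_ku_0((a,x),Y_k)/m_1(Y_k)$. It vanishes where $\pi(a\mid x)=0$. Its $e$-average over $a$ is therefore at most $(1-\eta)\sup_a\Phi(a,x)$, and is finite for almost every $x$. Hence
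$$\sup_a\Big\{\Phi(a,x)-\int\Phi(a',x)\,e(a'\mid x)\,\rho(\mathrm da')\Big\}\ge\eta\sup_a\Phi(a,x).$$
Taking the supremum over $x$ and then expectations gives $\mathcal C_n\ge n+\eta\mathcal S_n$. Theorems 4.1 and 4.2 and the monotonicity of $\mathcal S_r$ give the displayed bounds. The statement about limits follows by Cesàro averaging.

**Part (iii).** Restrict $z$ to the support of $\mathbb P_Z$. This set is compact, and essential suprema of continuous functions are maxima over it. The functions $u_0(z,\cdot)/m_1$ are continuous in $z$, and their envelope has $P$-mean $\mathcal S_1<\infty$. Such a class obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8). Convergence also holds in mean, because averages of the envelope are uniformly integrable.

The $P$-mean of $u_0(z,\cdot)/m_1$ is continuous in $z$ and equals $w(z)$ almost everywhere. Thus $\mathcal S_n/n\to W$. Theorem 4.2 gives the upper bound, and Theorem 4.1 with (9) gives the lower bound. ∎

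### B.6 Necessity of the Logarithm

The proof uses polynomial extrapolation, a standard device in large-alphabet problems (Wu and Yang, 2019).

*Proof of Proposition 4.4.* Among $n$ uniform draws, some symbol occurs at least $j$ times with probability at most $K(n/K)^j\le K^{1-j/4}$. Since $\mathcal S_n$ is $2K$ times the expected largest multiplicity, $\mathcal S_n\le10K$ for large $K$.

**Every output was observed under treatment.** Fix a doubly robust sampler and a symbol $x$. Consider the event that it outputs $x$ without having read an observation with $Z=(1,x)$. The probability of this event is unchanged if $Q(\cdot\mid1,x)$ is replaced by $\delta_0$. The new law has a correct propensity model, and its target gives $x$ no mass. The event is therefore null. It remains null under any other propensity in $[1/4,3/4]$, since the corresponding laws are equivalent on every finite horizon.

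**A random propensity.** Set
$$d=\lfloor(\log K)/100\rfloor,\qquad\delta=K^{-3/5},\qquad\vartheta_j=\tfrac14+\tfrac j{2d}\quad(0\le j\le d).$$
Independently for each $x$, assign label $j$ with probability $\delta$ for each $j$, and no label otherwise. Let $\pi_0(1\mid x)$ be $\vartheta_j$ for label $j$, and $1/2$ for no label. Each resulting law lies in $\mathcal M_\cup$.

Let $N_0=\lfloor c_0K\log K\rfloor$. Let $\mathcal E$ be the event that no covariate occurs more than $d$ times among the first $N_0$ observations. For a sufficiently small constant $c_0>0$,
$$\Pr(\mathcal E^c)\le K\{3N_0/(Kd)\}^d\to0.$$
If $x$ occurs with $a$ treated and $b$ untreated observations among these, put
$$f_x(\vartheta)=(2\vartheta)^a(2-2\vartheta)^b,\qquad\bar f_x=1+\delta\sum_{j=0}^d\{f_x(\vartheta_j)-1\}.$$
On $\mathcal E$, we have $f_x(\vartheta_j)\le K^{1/100}$ and $\max_x|\bar f_x-1|=o(K^{-1/2})$.

Given the covariates, the likelihood ratio of the mixture to $\mathbb P$ is $\prod_x\bar f_x$. Under $\mathbb P$ its factors are independent with mean one, so its variance on $\mathcal E$ is $o(1)$. Suppose, for a contradiction, that $\mathbb E_{\mathbb P}\tau\le N_0/2$. Then $\{\tau\le N_0\}\cap\mathcal E$ has probability at least $1/2-o(1)$ under the mixture.

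**Counting labels in two ways.** Work under the mixture. By exactness, the outputs are i.i.d. uniform and independent of the labels. Let $\mathcal E'$ be the event that no symbol is output more than four times; its probability tends to one. Let $U_j$ be the number of outputs with label $j$, divided by $n\delta$. Given the outputs, on $\mathcal E'$, $U_j$ has mean $1$ and variance at most $4/(n\delta)$.

Now condition instead on the seed and the first $N_0$ observations. The labels remain independent, and $x$ has label $j$ with probability $\delta f_x(\vartheta_j)/\bar f_x$. On $\{\tau\le N_0\}\cap\mathcal E\cap\mathcal E'$ the outputs are determined. There, $U_j$ has variance at most $8K^{1/100}/(n\delta)$ and mean $p(\vartheta_j)$, where
$$p(\vartheta):=\frac1n\sum_{k=1}^n\frac{f_{Y_k^*}(\vartheta)}{\bar f_{Y_k^*}}.$$
We have $n\delta\sim K^{3/20}$. Two applications of Chebyshev's inequality and a union bound show that, with positive probability, this event occurs and $|p(\vartheta_j)-1|\le2K^{-1/20}$ for all $j$.

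On that event, $p$ is a polynomial of degree at most $d$. Every output symbol has a treated observation, so $p(0)=0$. Lagrange interpolation of $p-1$ at the nodes $\vartheta_j$ gives
$$1=|p(0)-1|\le2K^{-1/20}\sum_{j=0}^d\frac{(2d)^d}{j!\,(d-j)!}=2K^{-1/20}\frac{(4d)^d}{d!}\le2K^{-1/20}\,12^d.$$
The right side tends to zero because $12^d\le K^{1/40}$. This contradiction shows that $\mathcal N_n\ge N_0/2$ for large $K$. ∎
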